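\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
\LARGE\textbf{STAR DISCREPANCY BOUNDS FOR RANDOM ORBITS OF ALL ERGODIC TORAL ENDOMORPHISMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
ABSTRACT. Heinrich, Novak, Wasilkowski and Wo\'zniakowski showed that $N$ independent uniform points in $[0,1)^d$ typically have star discrepancy $O(\sqrt{d/N})$. L\"obbe proved that one random orbit of the doubling map loses at most a factor $\sqrt{\log d}$. We show that ergodicity alone suffices for bounds of this kind. Let $d\geq2$, let $A$ be any nonsingular integer $d\times d$ matrix with no root of unity among its eigenvalues, and let $x$ be uniformly distributed. Then the points $x,Ax,\ldots,A^{N-1}x$ modulo one have expected star discrepancy at most $C(\log d)^6\sqrt{d/N}$ if $N\geq d^{11}$, and at most $C(\log d)^4d/\sqrt N$ for every $N$. The constant $C$ is absolute; in particular it does not depend on $A$. An explicit family of matrices shows that $(\log d)^6$ cannot be replaced by $o(\sqrt{\log d})$.
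\end{abstract}

\section{Introduction}

For $y\in[0,1]^d$ let $[0,y)=\prod_{i=1}^d[0,y_i)$ and let $\lambda(y)=\prod_{i=1}^dy_i$ be its volume. The \textit{star discrepancy} of $z_1,\ldots,z_N\in[0,1)^d$ is
\[
D_N^*(z_1,\ldots,z_N)=\sup_{y\in[0,1]^d}\Big|\frac1N\sum_{n=1}^N\mathbf 1_{[0,y)}(z_n)-\lambda(y)\Big|.
\]
The classical estimates of order $(\log N)^d/N$ say nothing when $N$ is polynomial in $d$. In that range the benchmark is the bound
\begin{equation}\label{hnww}
D_N^*\leq C\sqrt{d/N},
\end{equation}
which Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW} obtained with positive probability for independent uniform points. Explicit constants and probabilities are given in \cite{A11,AH14}. For independent points the order is sharp \cite{Doe}. By results of Hinrichs \cite{H04} and Dick \cite{Di}, neither exponent in the resulting number $Cd\delta^{-2}$ of points for discrepancy $\delta$ can be lowered.

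It is natural to ask how much of (\ref{hnww}) survives when only the first point is random and the others come from a linear recursion modulo one. L\"obbe \cite{L1} treated the recursion $x\mapsto2x$ and proved a bound of order $\sqrt{d\log d/N}$. Neum\"uller and Pillichshammer \cite{NP} found a digital analogue. A different way of saving randomness, through bounded independence, is due to Suzuki \cite{S}.

L\"obbe's proof uses the fact that doubling shifts independent digits in each coordinate. For general matrices the known results are asymptotic. Dehling and Durieu \cite{DD} proved the empirical central limit theorem for each fixed ergodic automorphism of the torus; see also \cite{DMP}. Limit theorems under a Hadamard gap condition are in \cite{L2}. To our knowledge, no bound has been available that is polynomial in $d$ and uniform over all ergodic matrices.

We identify $[0,1)^d$ with the torus $\R^d/\Z^d$. We call $A\in\Z^{d\times d}$ \textit{ergodic} if $\det A\neq0$ and no eigenvalue of $A$ is a root of unity. This is exactly the condition under which almost every orbit is uniformly distributed. It is satisfied by $2I$, by the cat map, and by the matrix of the lagged Fibonacci recursion $u_{n+d}=u_{n+1}+u_n$. Such a matrix may have contracting and neutral directions, arbitrarily large entries, and spectral radius $1+O(1/d)$. For a uniformly distributed $x\in[0,1)^d$ put
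\[
D_N^*(A)=D_N^*(x,Ax,\ldots,A^{N-1}x).
\]
Throughout, $C$ and $c$ are positive absolute constants which may change from line to line. Our main theorem gives (\ref{hnww}), up to a power of $\log d$, for every ergodic matrix once $N\geq d^{11}$.

\begin{theorem}\label{main}
Let $d\geq2$, let $A\in\Z^{d\times d}$ be ergodic, and let $N\geq d^{11}$ and $N^{-1}\leq\varepsilon<1$. Then with probability at least $1-\varepsilon$,
\[
D_N^*(A)\leq C(\log d)^6\sqrt{\frac{d\log(2/\varepsilon)}{N}}.
\]
In particular $\E D_N^*(A)\leq C(\log d)^6\sqrt{d/N}$.
\end{theorem}

The second theorem has no restriction on $N$ or $\varepsilon$.

\begin{theorem}\label{all}
Let $d\geq2$, let $A\in\Z^{d\times d}$ be ergodic, and let $N\geq1$ and $0<\varepsilon<1$. Then with probability at least $1-\varepsilon$,
\[
D_N^*(A)\leq C(\log dN)^4\sqrt{\frac{d\,(d+\log(1/\varepsilon))}{N}}.
\]
\end{theorem}

Using Theorem \ref{all} for $N<d^{11}$ and Theorem \ref{main} otherwise, we get $\E D_N^*(A)\leq C(\log d)^4d/\sqrt N$ for every $N$. Thus $Cd^2(\log d)^8\delta^{-2}$ steps of any ergodic matrix give expected discrepancy at most $\delta$. One example limits both theorems.

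\begin{theorem}\label{lower}
Let $d\geq5$ and let $A_d$ be the ergodic matrix with $A_d(x_1,\ldots,x_d)=(x_2,\ldots,x_d,d\cdot x_1)$. Then
\[
\liminf_{N\to\infty}\sqrt N\,\E D_N^*(A_d)\geq c\sqrt{d\log d},
\]
and $\Prob(D_N^*(A_d)>1/2)\geq e^{-2-2N/d}$ for every $N\geq1$.
\end{theorem}

Hence Theorem \ref{main} needs a factor of at least $\sqrt{\log d}$, and (\ref{hnww}) itself does not hold uniformly over ergodic matrices. Moreover, for failure probability $e^{-d}$ and discrepancy $1/2$, the number $d^2(\log d)^{O(1)}$ of points supplied by Theorem \ref{all} is optimal up to logarithms. We do not know the best power of $\log d$ in Theorem \ref{main}, nor how far its threshold $d^{11}$ can be lowered. For the single matrix $2I$ the bound of \cite{L1} is stronger than ours.

Uniformity in $A$ comes from Dobrowolski's bound for the Mahler measure. We deduce from it that a frequency returns to a cube of polynomial size at most $d(\log d)^{O(1)}$ times. The variance of a single box can really be $d$ times that for independent points, so the usual bracketing argument \cite{A11} cannot get below $d/\sqrt N$. We recover the factor $\sqrt d$ by showing that boxes have small covering numbers in the metric given by the variance of ergodic sums.

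\section{Preliminaries}

Fix $d\geq2$ and an ergodic matrix $A$, and let $T$ be its transpose. Composition with $A^n$ moves the frequency $k$ to $T^nk$. The \textit{spectrum} of a trigonometric polynomial is the set of its frequencies. We write $K_M=\Z^d\cap[-M,M]^d$ for integers $M\geq2$, and $e_1,\ldots,e_d$ for the unit vectors. The Mahler measure $\mathcal M(P)$ of a monic polynomial $P$ is the product of the moduli of its roots outside the unit circle.

\begin{lemma}[Dobrowolski \cite{Dob}]\label{dob}
There is an absolute constant $0<c_0\leq1$ such that
\[
\log\mathcal M(P)\geq h:=c_0(\log3d)^{-3}
\]
for every nonconstant monic $P\in\Z[z]$ of degree at most $d$ which vanishes neither at $0$ nor at a root of unity.
\end{lemma}

\begin{lemma}[Matrix Bernstein inequality, {\cite[Theorem 1.6]{T}}]\label{tropp}
Let $Z_i$ be finitely many independent centered random $n_1\times n_2$ matrices with $\|Z_i\|\leq\rho$, $\|\sum\E Z_i^*Z_i\|\leq v$ and $\|\sum\E Z_iZ_i^*\|\leq v$. Then for $t>0$,
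\[
\Prob\Big(\Big\|\sum Z_i\Big\|\geq t\Big)\leq(n_1+n_2)\exp\Big(-\frac{t^2}{2v+2\rho t/3}\Big).
\]
\end{lemma}

We use standard properties of the mutual information $I(\cdot\,;\cdot)$, see \cite{CT}. If $\xi$ is a uniform random sign and $Y$ is a real random variable, the inequalities of Pinsker and Cauchy--Schwarz give
\begin{equation}\label{sign}
I(\xi;Y)\geq\frac12\E\big(\E(\xi\mid Y)^2\big)\geq\frac{(\E\,\xi Y)^2}{2\,\E Y^2}.
\end{equation}
Breuillard and Varj\'u \cite{BV} bounded the entropy of the sums $\sum\pm\omega^n$ from below by the Mahler measure of $\omega$. The next two lemmas adapt their idea to a pair of starting vectors and an arbitrary set of times.

\begin{lemma}\label{form}
If $u,v\in\Z^d$ are not both zero, there is a linear form $\ell$ on $\R^d$ with
\[
\ell(u)^2+\ell(v)^2=1,\qquad Q(\ell):=\sum_{m\geq1}\big(\ell(T^{-m}u)^2+\ell(T^{-m}v)^2\big)\leq1/h.
\]
\end{lemma}

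\textit{Proof.} The real span $V$ of the vectors $T^{-m}u,T^{-m}v$, $m\geq1$, is a rational $T$-invariant subspace. The characteristic polynomial $P$ of $T|_V$ is a monic rational divisor of that of $T$, so Lemma \ref{dob} applies to it. Let $U\subset V^*$ be the real spectral subspace of the map $\ell\mapsto\ell\circ T$ for the eigenvalues of modulus greater than one. On $U$ this map has determinant $\pm\mathcal M(P)$, the form $Q$ is finite and positive definite, and
\[
Q(\ell\circ T)=Q(\ell)+\ell(u)^2+\ell(v)^2.
\]
The form $\ell(u)^2+\ell(v)^2$ has rank at most two. Let $\mu$ be its largest eigenvalue relative to $Q$. Taking determinants gives $(1+\mu)^2\geq\mathcal M(P)^2$, so $\mu\geq h$. Normalize an eigenvector for $\mu$ and extend it to $\R^d$. \qed

\begin{lemma}\label{returns}
Let $u,v\in\Z^d$. The number of $n\in\Z$ such that $T^n(u+av)\in K_M\setminus\{0\}$ for some integer $a$ with $|a|\leq M$ is at most
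\[
\Delta(M):=C_0\,d\log(dM)/h,
\]
where $C_0\geq1$ is an absolute constant.
\end{lemma}

\textit{Proof.} Let $\mathcal N$ be a finite nonempty set of such $n$, with corresponding integers $a_n$. Choose $\alpha\leq\beta$ among the $a_n$ so that each of the conditions $a_n\leq\alpha$, $\alpha\leq a_n\leq\beta$ and $a_n\geq\beta$ holds for at least a third of $\mathcal N$. Put $u'=u+\alpha v$ and $v'=u+\beta v$, and let $\ell$ be the form of Lemma \ref{form} for $u',v'$. We first construct vectors $w_n=s_nu'+t_nv'$ such that
\begin{equation}\label{wn}
|s_n|,|t_n|\leq4M,\qquad T^nw_n\in K_{4M^3},
\end{equation}
and such that $|\ell(w_n)|\geq M/2$ for at least a third of $\mathcal N$.

If $\alpha=\beta$, take $w_n=Mu'$ when $a_n=\alpha$, and $w_n=0$ otherwise. If $\alpha<\beta$, let $\rho_n=\max(|\beta-a_n|,|a_n-\alpha|)\in[1,2M]$ and $b_n=\lceil2M/\rho_n\rceil$, and take
\[
w_n=b_n(\beta-\alpha)(u+a_nv)=b_n(\beta-a_n)u'+b_n(a_n-\alpha)v'.
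\]
Then (\ref{wn}) holds. By symmetry assume $\ell(v')\geq|\ell(u')|$, so that $\ell(v')\geq1/\sqrt2$. The inequality $\ell(w_n)\geq b_n\rho_n\ell(v')/2\geq M/2$ holds for all $a_n\in[\alpha,\beta]$ if $\ell(u')\geq\ell(v')/2$, and for all $a_n\geq\beta$ otherwise.

Now let $\xi_n$ be independent uniform signs and $\Sigma=\sum_{n\in\mathcal N}\xi_nT^nw_n$. From $\Sigma$ and the signs $\xi_m$, $m>n$, one can compute
\[
Y_n=\xi_n\ell(w_n)+\sum_{m\in\mathcal N,\,m<n}\xi_m\ell(T^{m-n}w_m).
\]
The last sum has variance at most $32M^2/h$. So (\ref{sign}) gives $I(\xi_n;Y_n)\geq ch$ whenever $|\ell(w_n)|\geq M/2$. By the chain rule the entropy of $\Sigma$ equals
\[
\sum_{n\in\mathcal N}I(\xi_n;\Sigma\mid\xi_m,\ m>n)\geq ch|\mathcal N|.
\]
By (\ref{wn}) it is at most $d\log(8|\mathcal N|M^3+1)$. Hence $|\mathcal N|\leq Cd\log(dM)/h$. \qed

Fix $N$. For a trigonometric polynomial $F$ define
\[
SF=\frac1{\sqrt N}\sum_{n=0}^{N-1}\Big(F\circ A^n-\int F\Big),\qquad\|F\|_*=\|SF\|_2.
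\]
Set $\hat F=0$ outside $\Z^d$. If $F$ has spectrum in $K_M$, Lemma \ref{returns} with $v=0$ and the inequality $2ab\leq a^2+b^2$ give
\begin{equation}\label{var}
\|F\|_*^2\leq\sum_{n\in\Z}\sum_{k\neq0}|\hat F(k)||\hat F(T^nk)|\leq\Delta(M)\|F\|_2^2.
\end{equation}

We need a tail bound whose leading term involves $\|F\|_*$ itself. The proof uses multiplicative systems, a classical tool for lacunary series; compare \cite{Az,P}.

\begin{lemma}\label{bern}
Let $F$ be real with spectrum in $K_M$ and $|F|\leq1$, and let $p\geq1$. With probability at least $1-e^{-p}$,
\[
|SF|\leq C\Big(\sqrt p\,\|F\|_*+d^{9/4}(\log dM)^4p^{3/4}N^{-1/4}\Big).
\]
\end{lemma}

\textit{Proof.} Since $|SF|\leq2\sqrt N$, we may assume $p\leq N$.

\textit{Step 1: blocks.} Take a maximal chain $0=V_0\subsetneq V_1\subsetneq\cdots\subsetneq\Q^d$ of $T$-invariant subspaces. Each quotient $V_j/V_{j-1}$ is a number field on which $T$ acts as multiplication by a generator. Embed it in $\mathbb C$ so that the generator has maximal modulus. This gives a $\Q$-linear map $\psi_j:V_j\to\mathbb C$ with kernel $V_{j-1}$ and
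\[
|\psi_j(Tk)|=2^{\alpha_j}|\psi_j(k)|,
\]
where $\alpha_j\geq h/d$ by Lemma \ref{dob}. An interval of length $8$ contains at most $R=1+8d/h$ multiples of $\alpha_j$. For $t\in\Z$ the \textit{block} $b=(j,t)$ is the set
\[
\{k\in V_j\cap\Z^d:\ 2^{t-1}<|\psi_j(k)|<2^{t+1}\}.
\]
Divide the blocks into three classes according to $t$ modulo $3$. A nonempty sum of vectors from distinct blocks of one class is never zero. To see this, apply $\psi_j$ for the largest $j$ that occurs and use $2^{t-1}>\sum_{i\geq1}2^{t+1-3i}$.

Call $K=\{\sum_{i=1}^{2d}a_iv_i:a_i\in\Z,\ |a_i|\leq M\}$, with $v_i\in\Z^d$, a \textit{progression}. If $K$ meets $s$ blocks of one class, it contains $s$ vectors with distinct subset sums, so $2^s\leq(2sM+1)^{2d}$. Thus every progression meets at most $J=Cd\log(dM)$ blocks. If $T^nK$ meets $(j,t)$, then $K$ meets a block $(j,t_1)$ with
\begin{equation}\label{shift}
|t-t_1-n\alpha_j|<2.
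\end{equation}
Therefore a given block meets $T^nK$ for at most $JR$ values of $n\geq0$.

Fix a smooth $\chi\geq0$ with support in $(-1,1)$ whose integer translates sum to one. Let $\Pi_b$ be the Fourier multiplier which equals $\chi(\log_2|\psi_j(k)|-t)$ on $b=(j,t)$ and vanishes elsewhere. Then $\sum_b\Pi_bF=F-\int F$, and $\Pi_b$ preserves real functions. Moreover $\|\Pi_bF\|_\infty\leq C\|F\|_\infty$. Indeed, restricting the spectrum to $V_j$ is an average over a closed subgroup. The function $z\mapsto\chi(\log_2|z|-t)$ on $\mathbb C$ is the Fourier transform of a function whose $L^1$-norm is finite and independent of $t$, so its composition with $\psi_j$ acts as an integral of translations.

\textit{Step 2: a rough bound.} Let $K$ be a progression, and for $0\leq n<N$ let $H_n$ be real with spectrum in $T^nK$ and $|H_n|\leq1$. Put $\Sigma=\sum_n(H_n-\int H_n)$, $\Sigma_b=\Pi_b\Sigma$ and $c_b=\|\Sigma_b\|_\infty$. Step 1 gives $c_b\leq CJR$ and $\sum_bc_b\leq CNJ$. It also shows that a nonempty product of $\Sigma_b$ over distinct blocks of one class has integral zero. By convexity $e^{\theta\Sigma_b}\leq\cosh(\theta c_b)+c_b^{-1}\Sigma_b\sinh(\theta c_b)$ whenever $c_b>0$. With sums over one class, we obtain for real $\theta$
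\[
\E\exp\Big(\theta\sum\Sigma_b\Big)\leq\exp\Big(\frac{\theta^2}2\sum c_b^2\Big).
\]
Consequently
\begin{equation}\label{rough}
\|\Sigma\|_{L^p}\leq CJ\sqrt{pRN}.
\end{equation}

\textit{Step 3: the square function.} Now take $H_n=F\circ A^n$ and $K=K_M$, so that $\Sigma=\sqrt N\,SF$. Let $Q=\sum_b\Sigma_b^2$. The multipliers are nonnegative and sum to one, so $\E Q\leq N\|F\|_*^2$. Expanding the squares writes $Q$ as the sum of the functions
\[
H_{n,\tau}=\sum_b(\Pi_bH_n)(\Pi_bH_{n+\tau}),\qquad0\leq n\leq n+\tau<N,
\]
where those with $\tau>0$ are counted twice. The spectrum of $H_{n,\tau}$ lies in $T^n(K_M+T^\tau K_M)$, and $K_M+T^\tau K_M$ is a progression.

Let $w_\tau$ be the number of pairs of blocks $(j,t_1),(j,t_2)$ which both meet $K_M$ and satisfy $|t_1-t_2-\tau\alpha_j|<4$. Then $\sum_\tau w_\tau\leq J^2R$. By (\ref{shift}) at most $4w_\tau$ blocks meet both $T^nK_M$ and $T^{n+\tau}K_M$, so $|H_{n,\tau}|\leq Cw_\tau$. Apply (\ref{rough}) for each $\tau$, and then the inequalities of Minkowski and Markov. With probability at least $1-e^{-p}$ we get
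\[
Q\leq Q_0:=N\|F\|_*^2+CJ^3R^{3/2}\sqrt{pN}.
\]

\textit{Step 4: conclusion.} For $|z|\leq1/2$ we have $e^{z-z^2}\leq1+z$. So for $0<\theta\leq c/(JR)$, with sums and product over one class,
\[
\E\exp\Big(\pm\theta\sum\Sigma_b-\theta^2\sum\Sigma_b^2\Big)\leq\E\prod(1\pm\theta\Sigma_b)=1.
\]
It follows that $|\Sigma|\leq\theta Q_0+3p/\theta$ with probability at least $1-7e^{-p}$. The choice $\theta=\min(\sqrt{p/Q_0},c/(JR))$ gives
\[
|\Sigma|\leq C\Big(\sqrt{pN}\,\|F\|_*+J^{3/2}R^{3/4}p^{3/4}N^{1/4}+JRp\Big).
\]
Replacing $p$ by $3p$ removes the factor $7$. Finally insert the values of $J$ and $R$, use $p\leq N$, and divide by $\sqrt N$. \qed

\section{Proof of main theorem}

Write $L=\log d$. For $s\in[0,1]$ let $\varphi_s^M$ be the convolution of $\mathbf 1_{[0,s)}$ with the Fej\'er kernel of degree $M$, and put
\[
f_y^M(x)=\prod_{i=1}^d\varphi_{y_i}^M(x_i),\qquad\Gamma_M=\{0,1/M,\ldots,1\}^d.
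\]
Thus $0\leq f_y^M\leq1$ and $\int f_y^M=\lambda(y)$.

In the next two lemmas $M=d^3$. We omit the superscript and write $\Delta=\Delta(2M)$, so that $d\leq\Delta\leq CdL^4$. For $0\leq q\leq1/2$ put $\phi_q=\varphi_{1-q}/(1-q)-1$. This function has mean zero and satisfies
\begin{equation}\label{phi}
\|\phi_q\|_\infty\leq1,\qquad\|\phi_q\|_2^2\leq\|\phi_q\|_1\leq4q.
\end{equation}
For the function in the following lemma, (\ref{var}) would only give the bound $Cq\Delta$. The extra factor $q$ in front of $\Delta$ is the source of our gain.

\begin{lemma}\label{one}
Let $g$ be real with spectrum in $K_M$ and $|g|\leq1$, and suppose that $g$ does not depend on $x_i$. Then $F(x)=\phi_q(x_i)g(x)$ satisfies
\[
\|F\|_*^2\leq C(qL+q^2\Delta).
\]
\end{lemma}

\textit{Proof.} We have $\int F=0$ and $\|F\|_*^2\leq2\sum_{n\geq0}|c_n|$, where $c_n=\int F\cdot(F\circ A^n)$. Call $n\geq0$ \textit{exceptional} if $aT^ne_i$ or $aT^{-n}e_i$ lies in $K_{2M}$ for some integer $a$ with $1\leq|a|\leq2M$. By Lemma \ref{returns} there are at most $2\Delta$ exceptional $n$.

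If $T^ne_i\notin\Q e_i$, then $x_i$ and $(A^nx)_i$ are independent and uniform modulo one, so $|c_n|\leq\|\phi_q\|_1^2\leq16q^2$. The exceptional $n$ of this kind contribute at most $32q^2\Delta$.

If $T^ne_i\in\Q e_i$ for some $n>0$, then all such $n$ are multiples of the least one, $n_0$. Here $T^{n_0}e_i=be_i$ for an integer $b$, and $|b|\geq2$ by ergodicity. If $jn_0$ is exceptional, then $|b|^j\leq2M$. So at most $CL$ exceptional $n$ satisfy $T^ne_i\in\Q e_i$, and each of them has $|c_n|\leq\|F\|_2^2\leq4q$.

For the remaining $n$ we expand into Fourier series. Their total contribution is at most $16q^2\sum|\hat g(\kappa)||\hat g(\kappa')|$, where the sum runs over all solutions of
\[
T^n(\kappa+ae_i)=\kappa'+a'e_i
\]
with $n\geq0$ not exceptional, $\kappa,\kappa'\in K_M$, $\kappa_i=\kappa_i'=0$ and $1\leq|a|,|a'|\leq M$. For given $\kappa$, Lemma \ref{returns} allows at most $\Delta$ values of $n$. Each of them occurs in only one solution, since the difference of two solutions would make $n$ exceptional. In the same way each $\kappa'$ occurs in at most $\Delta$ solutions. The sum is therefore at most $\Delta\|g\|_2^2\leq\Delta$. \qed

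The next lemma is the central step. We encode a box by a random sample of its sides. This is Maurey's empirical method, used for instance in \cite{RV}, which we apply to truncated operators.

\begin{lemma}\label{cover}
Let $\max(2,L)\leq m\leq d$. The grid $\Gamma_M$ has a partition into at most $\exp(CmL^2)$ classes such that any $y,y'$ in the same class satisfy
\[
\|f_y-f_{y'}\|_*^2\leq CdL^7/m.
\]
\end{lemma}

\textit{Proof.} If $\lambda(y)<1/d$, then $\|f_y\|_*^2\leq\Delta/d\leq CL^4$ by (\ref{var}). These $y$ form one class. From now on $\lambda(y)\geq1/d$, so the numbers $q_i=1-y_i$ satisfy $\sum q_i\leq L$. Call $i$ \textit{heavy} if $q_i\geq1/m$ and \textit{light} if $0<q_i<1/m$. There are at most $mL$ heavy indices.

\textit{Step 1: operators.} Let $r=\lceil3\log_2d\rceil$. Let $\mathcal H_r\subset L^2$ be the space of real trigonometric polynomials whose frequencies lie in $K_M$ and have at most $r$ nonzero entries. Let $E_i$ denote integration over $x_i$. For light $i$ define
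\[
X_i:\mathcal H_r\to S\mathcal H_{r+1},\qquad X_ig=S\big(\phi_{q_i}(x_i)E_ig\big).
\]
Both spaces carry the $L^2$-norm and have dimension at most $(2dM+1)^{r+1}\leq\exp(CL^2)$. In Steps 1 to 3, sums over $i$ run over the light indices. Put $\Theta=C_1\Delta L$ with a sufficiently large absolute constant $C_1$.

For $g_i\in\mathcal H_r$, each frequency occurs in at most $r+1$ of the functions $\phi_{q_i}(x_i)E_ig_i$. So (\ref{var}) and (\ref{phi}) give
\begin{equation}\label{row}
\Big\|\sum_iX_ig_i\Big\|_2^2\leq\Theta\sum_iq_i\|g_i\|_2^2,\qquad\text{that is,}\qquad\Big\|\sum_i\frac{X_iX_i^*}{q_i}\Big\|\leq\Theta.
\end{equation}

Let $\mathcal G$ be the set of products $g(x)=\prod_{l=1}^d\gamma_l(x_l)$ of trigonometric polynomials of degree at most $M$ with values in $[0,1]$. Let $\tilde g$ be the orthogonal projection of $g\in\mathcal G$ onto $\mathcal H_r$. If $\gamma_l$ has mean $\mu_l$, its variance is at most $\mu_l(1-\mu_l)$. Hence
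\[
\sum_k2^{\#\{l:\,k_l\neq0\}}|\hat g(k)|^2\leq\prod_l\big(\mu_l^2+2\mu_l(1-\mu_l)\big)\leq1,
\]
and so
\begin{equation}\label{tail}
\|g-\tilde g\|_2^2\leq2^{-r}\leq d^{-3}.
\end{equation}
Apply Lemma \ref{one} to $E_ig$, and treat $g-\tilde g$ by (\ref{var}) and (\ref{tail}). This gives $\|X_i\tilde g\|_2^2\leq C(q_iL+q_i^2\Delta)$. Therefore
\begin{equation}\label{col}
\sum_i\frac{\|X_i\tilde g\|_2^2}{q_i}\leq C(dL+\Delta L)\leq\Theta\qquad\text{for all }g\in\mathcal G.
\end{equation}

\textit{Step 2: truncation.} Let $P_i$ be the spectral projection of $X_i^*X_i$ for the eigenvalues greater than $\Theta mq_i^2/L^2$, and put $Y_i=X_i-X_iP_i$. The operator $Y_i$ depends on $y$ only through $q_i$, and
\begin{equation}\label{small}
\frac{\|Y_i\|}{mq_i}\leq\frac1L\sqrt{\frac\Theta m}.
\end{equation}
Also $\|P_i\tilde g\|_2^2\leq L^2\|X_i\tilde g\|_2^2/(\Theta mq_i^2)$. With (\ref{row}) and (\ref{col}) this gives
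\begin{equation}\label{cut}
\Big\|\sum_i(X_i-Y_i)\tilde g\Big\|_2^2\leq\Theta\sum_iq_i\|P_i\tilde g\|_2^2\leq\frac{L^2\Theta}m\qquad\text{for all }g\in\mathcal G.
\end{equation}

\textit{Step 3: sampling.} Put
\[
W=\mathrm{Id}+\frac1\Theta\sum_i\frac{X_i^*X_i}{q_i}.
\]
By (\ref{col}) we have $\|W^{1/2}\tilde g\|_2^2\leq2$ for all $g\in\mathcal G$. Let $\delta_i\in\{0,1\}$ be independent with means $mq_i$, and set
\[
Z_i=\Big(\frac{\delta_i}{mq_i}-1\Big)Y_iW^{-1/2}.
\]
By (\ref{small}) we have $\|Z_i\|\leq L^{-1}\sqrt{\Theta/m}$. The scalar factor has mean zero and variance at most $1/(mq_i)$. Since $Y_i^*Y_i\preceq X_i^*X_i$, the definition of $W$ gives $\|\sum\E Z_i^*Z_i\|\leq\Theta/m$. Since $Y_iW^{-1}Y_i^*\preceq X_iX_i^*$, inequality (\ref{row}) gives $\|\sum\E Z_iZ_i^*\|\leq\Theta/m$.

By Lemma \ref{tropp}, $\|\sum Z_i\|\leq CL\sqrt{\Theta/m}$ with probability at least $3/4$. By Markov's inequality, $\sum\delta_i\leq2mL$ with probability at least $1/2$. Fix an outcome with both properties and let $\mathcal I=\{i:\delta_i=1\}$. Applying $\sum Z_i$ to $W^{1/2}\tilde g$ and using (\ref{cut}), we obtain
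\begin{equation}\label{approx}
\Big\|\sum_iX_i\tilde g-\sum_{i\in\mathcal I}\frac{Y_i\tilde g}{mq_i}\Big\|_2\leq CL\sqrt{\frac\Theta m}\qquad\text{for all }g\in\mathcal G.
\end{equation}

The \textit{code} of $y$ consists of the integer $\lfloor d\log(1/\lambda(y))\rfloor$ and of all pairs $(i,q_i)$ with $i$ heavy or $i\in\mathcal I$. There are at most $3mL$ such pairs, so there are at most $\exp(CmL^2)$ codes. The code determines the second sum in (\ref{approx}). Our remaining classes are the sets of $y$ with a common code.

\textit{Step 4: boxes with the same code.} Let $y,y'$ have the same code, and put $q_i'=1-y_i'$. Then $y$ and $y'$ have the same heavy indices and agree on them, and $|\lambda(y)/\lambda(y')-1|\leq2/d$. For $0\leq t\leq1$ define
\[
G_t(x)=\prod_{i=1}^d\Big(t\frac{\varphi_{y_i}(x_i)}{y_i}+(1-t)\frac{\varphi_{y_i'}(x_i)}{y_i'}\Big),\qquad
a_t=\prod_{i=1}^d\Big(\frac t{y_i}+\frac{1-t}{y_i'}\Big).
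\]
Then $g_t=G_t/a_t$ belongs to $\mathcal G$. If $i$ is not heavy, then $q_i,q_i'\leq1/2$. The inequalities $1/(1-q)\leq1+q+2q^2$ and $e^q\leq1/(1-q)$ then give
\[
\frac t{y_i}+\frac{1-t}{y_i'}\leq y_i^{-t}(y_i')^{t-1}\exp\big(2tq_i^2+2(1-t)(q_i')^2\big).
\]
Over these indices $\sum q_i^2\leq L/m\leq1$, and likewise for $q_i'$. Hence $\lambda(y)a_t\leq C$.

Every factor of $G_t$ has mean one, so
\[
\partial_tG_t=a_t\sum_{i\text{ not heavy}}(\phi_{q_i}-\phi_{q_i'})(x_i)\,E_ig_t.
\]
By (\ref{var}) and (\ref{tail}), replacing $g_t$ by $\tilde g_t$ changes the sum by at most $2\sqrt{\Delta/d}$ in $\|\cdot\|_*$. After this replacement we subtract (\ref{approx}) for $y'$ from (\ref{approx}) for $y$. The sampled sums cancel, and we obtain $\|\partial_tG_t\|_*\leq Ca_tL\sqrt{\Theta/m}$. Finally,
\[
f_y-f_{y'}=\lambda(y)\int_0^1\partial_tG_t\,dt+\Big(\frac{\lambda(y)}{\lambda(y')}-1\Big)f_{y'}.
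\]
Since $\|f_{y'}\|_*\leq\sqrt\Delta$, it follows that $\|f_y-f_{y'}\|_*^2\leq CL^2\Theta/m\leq CdL^7/m$. \qed

\textit{Proof of Theorem \ref{main}.} Put $M_j=2^jd^3$ and let $j_1$ be the first index with $M_{j_1}\geq N^6$. For $y\in[0,1]^d$ let $y^{(j)}$ be $y$ rounded down to $\Gamma_{M_j}$, and let $F_j=f_{y^{(j)}}^{M_j}$. The Fej\'er kernel of degree $M$ has mass at most $C/(M\eta)$ outside $[-\eta,\eta]$. Hence $\|F_j-\mathbf 1_{[0,y)}\|_1\leq Cd(\log M_j)/M_j$.

Put $m_k=2^{-k}d$ and let $k_1\leq CL$ be the last index with $m_{k_1}\geq\max(2,L)$. For $0\leq k\leq k_1$ apply Lemma \ref{cover} with $m=m_k$ and fix a representative of each class. Let $\Phi_k=f_z^{M_0}$, where $z$ represents the class of $y^{(0)}$. Then
\begin{equation}\label{chain}
F_{j_1}=\Phi_{k_1}+\sum_{k<k_1}(\Phi_k-\Phi_{k+1})+(F_0-\Phi_0)+\sum_{j<j_1}(F_{j+1}-F_j).
\end{equation}
Each term is bounded by one in absolute value. As $y$ varies, it ranges over a family of at most $e^P$ functions $F$ with $\|F\|_*^2\leq v$. By Lemma \ref{cover} and (\ref{var}) we may take the following values.
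\[
\begin{array}{l|l|l}
\text{term}&P&v\\\hline
\Phi_{k_1}&CL^3&CdL^4\\
\Phi_k-\Phi_{k+1}&Cm_kL^2&CdL^7/m_k\\
F_0-\Phi_0&CdL&CL^7\\
F_{j+1}-F_j&Cd\log M_j&Cd^2(\log M_j)^5/M_j
\end{array}
\]
Choose the constants so large that every $P\geq1$ and the numbers $e^{-P}$, taken over all terms, sum to at most one. Apply Lemma \ref{bern} to every member of every family, with $p=2P+\log(2/\varepsilon)$. With probability at least $1-\varepsilon/2$ all resulting inequalities hold.

We have $p\leq CP\log(2/\varepsilon)$. The first three rows contain at most $CL$ terms, each with $Pv\leq CdL^9$. In the last row
\[
\sum_j\sqrt{Pv}\leq Cd^{3/2}\sum_j(\log M_j)^3M_j^{-1/2}\leq CL^3.
\]
For the second term in Lemma \ref{bern}, note that (\ref{chain}) has at most $C\log N$ terms and that $M_j\leq2N^6$. Since $\varepsilon\geq1/N$, we also have $p\leq Cd(\log N)^2$. Altogether, for all $y$ simultaneously,
\begin{equation}\label{smooth}
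|SF_{j_1}|\leq CL^{11/2}\sqrt{d\log(2/\varepsilon)}+Cd^3(\log N)^7N^{-1/4}.
\end{equation}
As $N\geq d^{11}$, the last term is at most $C\sqrt d\,(\log N)^7N^{-1/44}\leq C\sqrt d$.

It remains to remove the smoothing. For $n\neq n'$ the matrix $T^n-T^{n'}$ is nonsingular, so $(A^nx)_i-(A^{n'}x)_i$ is uniform modulo one. Put $\eta=N^{-4}$. Except on an event of probability at most $dN^2\eta\leq\varepsilon/2$, all these differences with $0\leq n<n'<N$ have distance greater than $\eta$ from $\Z$. In that case, for any $y$, at most $2d$ of the points $A^nx$ have some coordinate $i$ within $\eta/2$ of $0$ or $y_i$ modulo one. At every other point $|F_{j_1}-\mathbf 1_{[0,y)}|\leq Cd/N^2$. Also $|\int F_{j_1}-\lambda(y)|\leq d/N^6$. Thus
\[
D_N^*(A)\leq N^{-1/2}\sup_y|SF_{j_1}|+Cd/N,
\]
and (\ref{smooth}) proves the first assertion. The bound for the expectation follows by integrating over $\varepsilon\geq1/N$ and using $D_N^*\leq1$. \qed

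\section{Proofs of Theorems \ref{all} and \ref{lower}}

Theorem \ref{all} rests on the following lemma. It limits the number of times at which an initial distribution with bounded density can look nonuniform at scale $\sigma$.

\begin{lemma}\label{info}
Let $Z$ be a random point of the torus with density at most $e^p$. Let $G$ be an independent standard Gaussian vector in $\R^d$, and let $\sigma>0$. Let $\nu_n$ be the density of $A^nZ+\sigma G$ modulo one, and put $v_n=1-(\int\sqrt{\nu_n})^2$. Then
\[
V:=\sum_{n=0}^{N-1}v_n\leq C(1+p)\frac{I_0}{h^2},\qquad\text{where }I_0=\frac d2\log\Big(1+\frac N{\sigma^2}\Big).
\]
\end{lemma}

\textit{Proof.} We may assume $V>200I_0/h$, so that $\theta=200I_0/(hV)<1$. Let $X$ be uniform on the torus, let $Z_t$ be independent copies of $Z$, and let $H$ be a large integer. Independently for $0\leq t<N+H$, put $W_t=A^tX+Z_t$ with probability $\theta$, and let $W_t$ be a blank symbol otherwise. Given $X$ the $W_t$ are independent, and $I(X;W_t)\leq\theta p$. So $W=(W_t)$ satisfies
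\begin{equation}\label{up}
I(X;W)\leq\theta p(N+H).
\end{equation}
For a lower bound we show that $W$ nearly determines one fixed character along the whole orbit.

\textit{Step 1: finding the character.} Fix $N\leq m<N+H$ and put $U=A^mX$. For $0\leq n<N$ let $O_n=A^nW_{m-n}+\sigma G_n$, with new independent copies $G_n$ of $G$; a blank stays blank. Given $U=u$, the $O_n$ are independent, and $O_n$ has density $\nu_n(\cdot-u)$ when it is not blank. Let $\pi_u$ be the resulting density of $O=(O_n)$ and let $\bar\pi=\int\pi_u\,du$.

Regard $U$ as a point of $[0,1)^d$. Then $O$ can be generated from the real vectors $U+\sigma G_n$ and independent randomness. The capacity bound for the Gaussian channel gives $I(U;O)\leq I_0$.

Using new randomness, draw $U'$ from the conditional law of $U$ given $O$. The law of $\zeta=U'-U$ does not depend on $m$. We now use a standard argument from Bayesian estimation; compare \cite{Zh}. Put $\rho(u,u')=\int\sqrt{\pi_u\pi_{u'}}$. The triple $(U,U',O)$ has density $\pi_u\pi_{u'}/\bar\pi$. Its relative entropy with respect to the probability density $\sqrt{\pi_u\pi_{u'}}/\rho(u,u')$ equals $I(U;O)+\E\log\rho(U,U')$. This is nonnegative, so $-\E\log\rho(U,U')\leq I_0$.

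By Parseval's identity,
\[
\rho(U,U')=\prod_{n=0}^{N-1}\Big(1-\theta\sum_{k\neq0}\big|\widehat{\sqrt{\nu_n}}(k)\big|^2(1-\cos2\pi k\cdot\zeta)\Big).
\]
Therefore
\[
\sum_n\sum_{k\neq0}\big|\widehat{\sqrt{\nu_n}}(k)\big|^2\,\E(1-\cos2\pi k\cdot\zeta)\leq\frac{I_0}\theta=\frac{hV}{200}.
\]
The weights on the left sum to $V$. So some $k\neq0$, independent of $m$ and $H$, satisfies $\E(1-\cos2\pi k\cdot\zeta)\leq h/200$. With $s=\sqrt h/10$ this implies
\begin{equation}\label{char}
\E\,|e^{2\pi\mathrm ik\cdot\zeta}-1|\leq s.
\end{equation}

\textit{Step 2: the information it carries.} By Lemma \ref{form} there is $z\in\R^d$ with $k\cdot z=1$ and $\sum_{j\geq1}(T^{-j}k\cdot z)^2\leq1/h$. Let $X_0$ be uniform on the torus and let $\xi_j$ be independent uniform signs. We may realize $X$ as
\[
X=X_0+s\sum_{j=N}^{N+H-1}\xi_jA^{-j}z\pmod1.
\]
Then $k\cdot A^mX=B_m+s\xi_m+R_m$ modulo one. Here $B_m$ is a function of $X_0$ and the $\xi_j$ with $j<m$, while $R_m=s\sum_{j>m}\xi_j\,T^{m-j}k\cdot z$ has $\E R_m^2\leq1/100$. Hence
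\[
\E\,\xi_m\sin2\pi(k\cdot U-B_m)=\sin(2\pi s)\,\E\cos2\pi R_m\geq4s\Big(1-\frac{2\pi^2}{100}\Big)\geq3s.
\]
By (\ref{char}), the variable $Y=\sin2\pi(k\cdot U'-B_m)$ satisfies $\E\,\xi_mY\geq2s$. It is computed from $W$, $X_0$, the $\xi_j$ with $j<m$, and independent randomness. So (\ref{sign}) gives
\[
I(\xi_m;W\mid X_0,\ \xi_j,\ j<m)\geq2s^2=h/50.
\]
The chain rule yields $I(X;W)\geq Hh/50$. Compare this with (\ref{up}) and let $H\to\infty$. We get $\theta p\geq h/50$, that is, $V\leq10^4pI_0/h^2$. \qed

\textit{Proof of Theorem \ref{all}.} Let $B$ be a box $[0,y)$ or its complement, and let $|B|$ be its measure. Suppose that the set of $x$ with
\[
\frac1N\sum_{n=0}^{N-1}\mathbf 1_B(A^nx)\geq|B|+t
\]
has measure at least $e^{-p}$. Let $Z$ be uniform on this set, and apply Lemma \ref{info} with $\sigma=(dN)^{-2}$.

Let $B^+$ be the closed $(dN)^{-1}$-neighbourhood of $B$ in the maximum metric on the torus. Then $|B^+|\leq|B|+2/N$, and Chebyshev's inequality gives $\Prob(\|\sigma G\|_\infty>(dN)^{-1})\leq1/N$. By Cauchy--Schwarz, $\frac12\int|\nu_n-1|\leq\sqrt{v_n}$. Hence
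\[
\Prob(A^nZ\in B)\leq\int_{B^+}\nu_n+\frac1N\leq|B|+\sqrt{v_n}+\frac3N.
\]
Averaging over $n$, we find
\[
t\leq\sqrt{\frac VN}+\frac3N\leq\frac Ch\sqrt{\frac{(1+p)\,d\log(dN)}N}.
\]
Any larger deviation therefore has probability less than $e^{-p}$. Take $p=d\log(dN+1)+\log(2/\varepsilon)$ and use a union bound over the boxes with $y\in\Gamma_{dN}$ and their complements. Every box $[0,y)$ lies between two grid boxes whose volumes differ by at most $1/N$. Since $1/h\leq C(\log d)^3$, the theorem follows. \qed

\textit{Proof of Theorem \ref{lower}.} All eigenvalues of $A_d$ have modulus $d^{1/d}>1$, so $A_d$ is ergodic. We have $A_d^nx=(u_{n+1},\ldots,u_{n+d})$, where $u_{n+d}=d\cdot u_n$ modulo one. The leading base-$d$ digits of $u_1,u_2,\ldots$ are distinct digits of the coordinates of $x$. Hence the variables
\[
\eta_n=\mathbf 1_{[1-1/d,1)}(u_n)-1/d
\]
are independent and centered, with variance $v\geq1/(2d)$.

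With probability $(1-1/d)^{N+d-1}\geq e^{-2-2N/d}$, all $N$ points lie in the box $[0,1-1/d)^d$. Its volume is at most $1/e$, which proves the second assertion.

For integers $1\leq j<d/2$ and $1\leq l\leq d$ put $w_{j,l}=\frac12(1+\cos(2\pi jl/d))$ and
\[
G_j(x)=\prod_{l=1}^d\Big(1-w_{j,l}+\frac{w_{j,l}}d+w_{j,l}\mathbf 1_{[0,1-1/d)}(x_l)\Big).
\]
This is a combination of indicators of boxes $[0,y)$ with nonnegative coefficients of sum at most $e$. Thus $\sqrt N D_N^*(A_d)\geq e^{-1}\max_j|SG_j|$.

Moreover $G_j(A_d^nx)=\prod_l(1-w_{j,l}\eta_{n+l})$. By the central limit theorem for finitely dependent sequences, $(SG_j)_j$ converges in law, and in covariance, to a centered Gaussian vector $(\gamma_j)_j$. Put $r_j(\tau)=\sum_{l=1}^{d-\tau}w_{j,l}w_{j,l+\tau}$. Products of the $\eta_n$ over different index sets are orthogonal. Keeping only the products of two factors gives
\[
\E(\gamma_j-\gamma_{j'})^2\geq v^2\sum_{\tau=1}^{d-1}\big(r_j(\tau)-r_{j'}(\tau)\big)^2.
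\]
For all $j'$ we have $r_{j'}(0)=3d/8$ and
\[
r_{j'}(0)+2\sum_{\tau=1}^{d-1}r_{j'}(\tau)\cos\frac{2\pi j\tau}d=\Big|\sum_{l=1}^dw_{j',l}e^{2\pi\mathrm ijl/d}\Big|^2=
\begin{cases}d^2/16,&j'=j,\\0,&j'\neq j.\end{cases}
\]
So for $j\neq j'$ we get $\sum_\tau|r_j(\tau)-r_{j'}(\tau)|\geq d^2/32$, and Cauchy--Schwarz gives $\E(\gamma_j-\gamma_{j'})^2\geq d/4096$. There are $\lfloor(d-1)/2\rfloor\geq2$ indices $j$. Sudakov's inequality \cite[Section 7.4]{V} yields $\E\max_j|\gamma_j|\geq c\sqrt{d\log d}$. The first assertion now follows from Fatou's lemma for convergence in law. \qed

\end{document}
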